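# QuantTree: Distribution-Free Statistics by Symmetry Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We address the problem of proving that test statistics computed over a QuantTree histogram have a null distribution that is free of the data distribution. The proofs known to us first derive the joint law of the random bin probabilities, and then average a multinomial distribution over it. We present a proof in which bin probabilities never appear. We write the outcome of the whole experiment as a word, with one letter for each training or test point. Exactly one rearrangement of any such word agrees with the data, so by symmetry each possible outcome has probability one over its number of rearrangements. The argument is self-contained, needs only exchangeable data without ties, and also yields the exact law of the bin counts.

## 1. Introduction

A histogram detects changes in a data stream by counting how many new samples fall in bins learned from a training set. Setting a threshold on these counts requires their distribution when no change has occurred. Boracchi et al. (2018) introduced QuantTree, which cuts off one bin at a time at an empirical quantile of a random coordinate. Their main theorem states that the null distribution of any statistic of the counts is the same for every data density, in every dimension.

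The original proof studies the probabilities of the bins. It shows that each bin takes a Beta-distributed fraction of the remaining probability, argues that these fractions are independent, and concludes through the multinomial law of the counts. Frittoli et al. (2022) extended this analysis by identifying the law of the bin probabilities as Dirichlet, and Stucchi et al. (2023) treated nonlinear cuts. The theorem also follows from the older theory of statistically equivalent blocks (Wald, 1943; Tukey, 1947) and their frequencies in a second sample (Wilks, 1962; Anderson, 1966), surveyed by Holcombe (2025). Related Beta laws appear for k-d trees (Walther & Zhao, 2023) and in sequential conformal calibration (Yang et al., 2026).

For univariate data there is a well-known shortcut: sort the pooled sample, and note that all interleavings of training and test points are equally likely (see, e.g., Gnedin, 2026). Rank symmetry also underlies conformal prediction (Vovk et al., 2005), where Marques F. (2023) uses it in what amounts to the case of two bins. The shortcut does not apply directly to QuantTree, because the set of points sorted at each cut depends on which points belong to the training set.

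Our contribution is a proof that replaces the sorted order with a labeling of the points. We restate QuantTree as a labeling procedure (Section 3), and characterize its output by a condition that treats training and test points alike (Section 4). The theorem then follows from a single use of symmetry. The closest idea we know is due to Campi & Garatti (2008), who analyze random convex programs by noting that exactly one of several equally likely index sets is the set of support constraints. We apply that principle to complete labelings. Neither the theorem nor the formulas that we recover from it (Section 5) are new.

## 2. Problem Formulation

In stationary conditions, the training set $TR=(\mathbf x_1,\dots,\mathbf x_N)$ and the test batch $W=(\mathbf x_{N+1},\dots,\mathbf x_{N+\nu})$ together consist of i.i.d. points with a density $\phi_0$ on $\mathbb R^d$. We call these $N+\nu$ points the *pooled sample*. Almost surely, no two of them agree in any coordinate, and we discard the null event where this fails.

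**Histograms:** a histogram $h$ partitions $\mathbb R^d$ into bins $S_1,\dots,S_K$. The target probabilities $\{\pi_k\}_k$ prescribe the number of training points in each bin: $L_k=\operatorname{round}(\pi_kN)$ for $k<K$, and $L_K=N-\sum_{k<K}L_k$. For the cuts to be defined, we need $L_k\ge1$ for $k<K$ and $L_K\ge0$.

**Test statistics:** let $y_k$ be the number of points of $W$ in $S_k$. A test statistic is any function of these counts,

$$\mathcal T_h(W)=\mathcal T(y_1,\dots,y_K).\tag{1}$$

**Goal:** we want to show, from first principles, that the law of (1) involves neither $\phi_0$ nor $d$ when QuantTree builds $h$.

## 3. The QuantTree Algorithm

At step $k$, QuantTree draws a coordinate $i_k$ and a side $\gamma_k\in\{0,1\}$, independently of the data. We encode both in the *score* $f_k(\mathbf x)=(-1)^{\gamma_k}[\mathbf x]_{i_k}$, so that every cut removes the points of lowest score. Algorithm 1 states the procedure for arbitrary *quotas*, by which we mean integers $n_1,\dots,n_{K-1}\ge1$ and $n_K\ge0$ that sum to the number $n$ of points.

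> **Algorithm 1** QuantTree as a labeling procedure
>
> **Input:** points $\mathbf x_1,\dots,\mathbf x_n$ with no ties in any score; quotas $n_1,\dots,n_K$.
>
> 1. For $k=1,\dots,K-1$: give the letter $k$ to the $n_k$ unlabeled points with the lowest $f_k$. Among them, mark with a star the one with the highest $f_k$, and call it the *pivot* $\mathbf c_k$.
> 2. Give the letter $K$ to the remaining points.

The pivots determine the bins:

$$\mathbf x\in S_k\iff k\text{ is the first index such that }f_k(\mathbf x)\le f_k(\mathbf c_k),\tag{2}$$

and $\mathbf x\in S_K$ when there is no such index. The QuantTree histogram $h$ is obtained by running Algorithm 1 on $TR$ with quotas $L_1,\dots,L_K$.

The pseudocode of Boracchi et al. (2018), read literally, also makes a $K$-th cut and leaves a residual region outside the bins. This reading is covered as well. Regard the residual region as bin $K+1$, whose quota may be zero, and let $\mathcal T$ ignore its count.

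### 3.1. Distribution-Free Test Statistics

The following is the main theorem of Boracchi et al. (2018), which we prove in Section 4.

**Theorem 1.** *Let $h$ be the QuantTree histogram and $\mathcal T_h$ any statistic of the form* (1). *In stationary conditions, the law of $\mathcal T_h(W)$ is determined by $\nu$, $N$ and $\{\pi_k\}_k$.*

## 4. Theoretical Analysis

Since the scores are independent of the data, we may treat them as fixed. The law we obtain will not depend on them.

A *labeling* is a word $w=w_1\cdots w_n$ over $\{1,\dots,K\}$ in which exactly one occurrence of each letter $k<K$ carries a star. Given points $\mathbf x_1,\dots,\mathbf x_n$, a labeling proposes its own bins: take as $\mathbf c_k$ the point in the position of the starred $k$, and apply (2). We say that $w$ *fits* the points if, for these bins,

$$\mathbf x_j\in S_{w_j}\qquad\text{for all }j=1,\dots,n.\tag{3}$$

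**Proposition 1.** *Given points without ties and quotas $n_1,\dots,n_K$, exactly one labeling with these letter counts fits, namely the output of Algorithm 1.*

*Proof.* By (2), condition (3) says the following for every $k<K$: among the points with letter at least $k$, those with letter $k$ are exactly those satisfying $f_k(\mathbf x_j)\le f_k(\mathbf c_k)$. There are $n_k$ points with letter $k$, and $\mathbf c_k$ is one of them. So this holds if and only if they are the $n_k$ lowest in $f_k$ among the points not labeled $1,\dots,k-1$, and $\mathbf c_k$ is the highest of these $n_k$. That is iteration $k$ of Algorithm 1. □

We apply Proposition 1 twice, first to the training set and then to the pooled sample.

*Proof of Theorem 1.* Let $\Lambda$ be the labeling that Algorithm 1 gives to $TR$, followed by the bin numbers of the $\nu$ test points. Then $\Lambda$ lies in the finite set $\mathcal A$ of words that consist of a labeling with letter counts $L_1,\dots,L_K$ followed by $\nu$ unstarred letters. Fix $w\in\mathcal A$.

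By Proposition 1, the first $N$ letters of $w$ fit $TR$ if and only if they agree with those of $\Lambda$, stars included. In that case the bins proposed by $w$ are those of $h$, so the last $\nu$ letters satisfy (3) if and only if they too agree with those of $\Lambda$. Hence

$$\Lambda=w\iff w\text{ fits the pooled sample}.\tag{4}$$

Let $M(w)$ be the number of distinct rearrangements of $w$, where stars move with their letters. These rearrangements are all the labelings with the letter counts of $w$, so by Proposition 1 exactly one of them fits the pooled sample. They are equally likely to fit, because permuting points and letters together preserves (3), and permuting the points preserves their joint law. Therefore

$$P(\Lambda=w)=\frac1{M(w)},\qquad w\in\mathcal A.\tag{5}$$

The set $\mathcal A$ and the numbers $M(w)$ are determined by $\nu$, $N$ and $\{\pi_k\}_k$, and $\mathcal T_h(W)$ is a function of the last $\nu$ letters of $\Lambda$. □

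## 5. Consequences and Discussion

The proof is complete, and nothing below is needed for it. We illustrate the argument, read off the exact null distribution, and compare with earlier proofs.

### 5.1. An Example

Let $K=3$, let $f_1$ and $f_2$ be the two coordinates of the plane, and let $(L_1,L_2,L_3)=(1,2,1)$. Consider

$$TR=\big((2,5),(3,1),(5,4),(6,6)\big),\qquad W=\big((1,2),(4,3)\big).$$

The pivots are $(2,5)$ and $(5,4)$, and the outcome is $\Lambda=1^*\,2\,2^*\,3\,1\,2$. As (4) predicts, Algorithm 1 returns the same word when run on all six points with quotas $(2,3,1)$. This word has $6!/2=360$ rearrangements, so it occurs with probability $1/360$ under every $\phi_0$.

### 5.2. The Exact Null Distribution

Set $a_k=L_k$ for $k<K$ and $a_K=L_K+1$, so that $\sum_ka_k=N+1$. The next proposition recovers the classical law of merged block frequencies and the Dirichlet law of Frittoli et al. (2022).

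**Proposition 2.** *For nonnegative integers $m_1,\dots,m_K$ with sum $\nu$,*

$$P(y_1=m_1,\dots,y_K=m_K)=\binom{N+\nu}{\nu}^{-1}\prod_{k=1}^K\binom{a_k+m_k-1}{m_k}.\tag{6}$$

*Moreover, the bin probabilities $p_k=P_{\phi_0}(S_k)$ have joint law $\operatorname{Dirichlet}(a_1,\dots,a_K)$.*

*Proof.* Fix a sequence $b$ of $\nu$ bin numbers in which each $k$ occurs $m_k$ times. There are $N!/\prod_k(a_k-1)!$ words of $\mathcal A$ that end in $b$, and each has $(N+\nu)!/\prod_k(a_k+m_k-1)!$ rearrangements. By (5),

$$P(\Lambda\text{ ends in }b)=\frac{N!}{(N+\nu)!}\prod_{k=1}^K\frac{(a_k+m_k-1)!}{(a_k-1)!}.\tag{7}$$

Multiplying by the number $\nu!/\prod_km_k!$ of such sequences gives (6).

Conditioning on $h$ shows that the left side of (7) equals $E\big[\prod_kp_k^{m_k}\big]$. The right side is the corresponding moment of $\operatorname{Dirichlet}(a_1,\dots,a_K)$. Since $\nu$ is arbitrary, all mixed moments agree, and these determine a law on the simplex. □

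### 5.3. Scope of the Argument

Section 4 uses only the absence of ties and the invariance of the joint law under permutations. Thus Theorem 1 and formula (6) hold for every exchangeable pooled sample and any fixed measurable scores that almost surely produce no ties.

Under the same no-ties condition, the scores may even be measurable, permutation-invariant functions of the pooled sample. Indeed, Proposition 1 is deterministic, and permuting points and letters together still preserves (3). Scores fitted to $TR$ alone, such as its principal components, lack this invariance. They fall outside both Theorem 1 and our argument.

### 5.4. Comparison with Earlier Proofs

The proof of Boracchi et al. (2018) has five ingredients:

1. the probability integral transform and the Beta law of uniform order statistics;
2. the conditional law of the training points that survive each cut;
3. a product formula for the bin probabilities;
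4. the independence of the factors in that product, which is the longest step;
5. the conditional multinomial law of the counts.

The classical route notes that $S_k$ is a union of $a_k$ statistically equivalent blocks, obtained by cutting off one training point at a time. It invokes Tukey's theorem that the block probabilities are uniform on the simplex, averages the multinomial law, and merges blocks. This derivation is short only if Tukey's theorem is taken for granted, and that theorem already contains the substance of ingredients 1–4.

Section 4 uses none of the five ingredients and cites no result. It never conditions on the data, evaluates no integral, and does not even need the value of $M(w)$. The dependence between successive cuts, which the earlier proofs must handle probabilistically, reduces to the fact that Algorithm 1 has exactly one output.

Our account of the classical literature relies on Holcombe (2025). We have not seen the present argument elsewhere, but we cannot exclude that a similar one appears in those older sources.

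## 6. Conclusions

We have proved that QuantTree statistics are distribution-free from one deterministic observation and one use of symmetry. An outcome occurs exactly when its word fits the pooled sample, and exactly one rearrangement of each word fits. The proof covers the theorem in full, including rounded quotas and random cuts on either side, and extends it to exchangeable data. The Dirichlet law of the bin probabilities, on which the earlier proofs rest in one form or another, follows as a consequence.
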